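\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\defeq}{\vcentcolon=}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

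\title{The number of rounds of fictitious play in $N$-player stochastic differential games with Lipschitz equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many rounds fictitious play, in the form of iterated best response, needs to approximate the Markovian Nash equilibrium of an $N$-player stochastic differential game. The games have compact action sets, control-affine drift and constant non-degenerate noise, and their structural constants do not depend on $N$. Suppose that the equilibrium values and the equilibrium drift are Lipschitz in the state, uniformly in $N$. If the minimizer of each Hamiltonian does not depend on the opponents' actions, then $O(\log N/\log\log N)$ rounds give any fixed accuracy for all players at all states, and this order is sharp. If the dependence is contractive, $O(\log N)$ rounds suffice. The bounds hold on every fixed horizon and from every measurable initial policy. They require no symmetry, no weak interaction and no regularity of the iterates. The hypothesis on the equilibrium cannot be dropped: a smooth game of mean-field type needs at least $cN/\log\log N$ rounds from a constant initial policy. The main tool is a trace estimate for gradients of Kolmogorov systems with measurable drift.
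\end{abstract}

\section{Introduction}

In a stochastic differential game (SDG), several agents steer a noisy system and each of them minimizes a cost of its own. Models of interbank lending~\cite{CFS} and many other applications involve a large number $N$ of agents. When these are alike and interact weakly, the game can be replaced by a mean-field game~\cite{CDLL,CD}. When they differ, or interact through a network, one has to deal with the $N$-player game itself.

Dynamic programming describes the Markovian Nash equilibrium by $N$ coupled Hamilton--Jacobi--Bellman (HJB) equations, or by a coupled system of forward-backward stochastic differential equations (FBSDEs). Deep fictitious play, due to Hu~\cite{Hu} and Han and Hu~\cite{HH} and named after the procedure of Brown~\cite{Brown}, was designed for games with many players. In each round, every player solves a control problem against the policies that the others used in the previous round. The $N$ problems within a round can be solved in parallel, whereas the rounds are sequential. How the method scales therefore depends on how the number of rounds grows with $N$.

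The existing analysis treats $N$ as fixed. Han, Hu and Long~\cite{HHL} proved convergence on short horizons. Andersson, Andersson and Ljung~\cite{AAL} proved geometric convergence for the fully coupled FBSDEs. Under a gradient bound their result holds on any horizon, and the rate is super-exponential when the minimizers of the Hamiltonians do not depend on the opponents' actions. They assume uniform Lipschitz bounds on all iterates. Their contraction holds in a norm with time weight $e^{\lambda t}$, where $\lambda$ is at least of order $N$, so that the estimate becomes informative only after order $N$ rounds. H\"ofer, Lauri\`ere, Soner and Yan~\cite{HLSY} obtained a factorial rate for symmetric finite-state games, again with constants that depend on $N$. Fictitious play for the limiting mean-field game~\cite{CH} is a different scheme, in which one responds to an averaged flow of measures. In contrast with the bounds, the experiment in~\cite{AAL} converges faster with 20 players than with 2. This discrepancy is our starting point.

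In this work, we determine the worst-case order of the number of rounds for games whose equilibrium is regular. We consider games on $\R^n$ with compact action sets, control-affine drift and constant non-degenerate noise. Assume that the vector of equilibrium values and the equilibrium drift are $\Lambda$-Lipschitz in the Euclidean norm, and that the minimizers of the Hamiltonians do not depend on the opponents' actions. Theorem~\ref{thm:main} shows that, on any horizon $T$ and from any measurable initial policy,
\begin{equation}\label{eq:intro}
 \sup_{t,x}\frac1N\sum_{i=1}^N\big|\alpha^{i,m}(t,x)-\alpha^{i,*}(t,x)\big|^2
 \le C\bigg(\frac{CT\Lambda\big(\Lambda+\sqrt{\log N}\big)}{m}\bigg)^{m}.
\end{equation}
Here $\alpha^{i,m}$ is the policy of player $i$ in round $m$, $\alpha^{i,*}$ is its equilibrium policy, and $C$ depends only on the structural constant $L$ of Section~\ref{sec:game}. For fixed $L$, $\Lambda$ and $T$, the mean-square error per player is thus small after $O(\sqrt{\log N})$ rounds, and the sum of all squared errors is small after $O(\log N/\log\log N)$ rounds. The latter order is optimal, even for the error of a single player (Theorem~\ref{thm:sharp}). We also treat minimizers that depend contractively on the opponents' actions, and inexact best responses. By estimates of Cirant and Redaelli~\cite{CR}, the hypothesis on the equilibrium holds for large monotone games with quadratic control costs and mean-field-like couplings. It cannot be replaced by smoothness of the data (Theorem~\ref{thm:slow}).

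The main difficulty is that nothing is known about the regularity of the iterates, uniformly in $N$. The opponents may react sharply to the position of one player, who then becomes pivotal, and the usual gradient estimates lose a factor $\sqrt N$. We show that this cannot happen to many players at once, by estimating traces of the Jacobian of the error in place of its individual entries. Since actions are bounded, a few pivotal players do little harm.

The principle that few players can be pivotal goes back to~\cite{AS,FLP}, and Lacker~\cite{Lacker} used an averaged form of it to identify limits of closed-loop equilibria. Our estimate is pointwise in the state and needs no symmetry. Its proof combines a Girsanov shift in the spirit of Bismut~\cite{Bismut} with an entropy decoupling argument of the kind used in~\cite{RZ}. The idea of comparing a rough solution with a regular one, using only the regularity of the latter, is taken from~\cite{CDLL}, and the optimization of the time weight is taken from~\cite{AAL}.

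Section~\ref{sec:setting} describes the games and ends with examples. Section~\ref{sec:FP} contains the convergence analysis and concludes with the main theorem. The two lower bounds are proved in Section~\ref{sec:lower}.

\section{Setting and preliminaries on SDG}\label{sec:setting}

We fix the notation, state the standing assumptions and construct the best-response map. The material in this section is standard.

\subsection{Norms and preliminaries}

Let $T>0$, $n,d\ge1$, $N\ge2$, $\I\defeq\{1,\dots,N\}$ and $Q_T\defeq[0,T)\times\R^n$. We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\|\cdot\|_{\op}$ for the operator norm. No norm is normalized by the dimension. The spatial Jacobian of an $\R^k$-valued function $u$ is $\D u\in\R^{k\times n}$, and $\nabla u$ is the gradient of a scalar function. For $\lambda\ge0$, set
\[
 \|u\|_\lambda\defeq\sup_{(t,x)\in Q_T}e^{-\lambda(T-t)}|u(t,x)|,
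 \qquad\text{so that}\qquad \|u\|_\lambda\le\|u\|_0\le e^{\lambda T}\|u\|_\lambda .
\]

Let $W$ be an $n$-dimensional Brownian motion and let $\Sigma\in\R^{n\times n}$ satisfy $\Sigma\Sigma^\top\ge I$. Any other positive lower bound reduces to this one by rescaling the state. We impose no upper bound, so a common noise is allowed. Note that $\|\Sigma^{-1}\|_{\op}\le1$ and $|M|\le|M\Sigma|$ for $M\in\R^{k\times n}$. Put $\cL\defeq\frac12\Tr(\Sigma\Sigma^\top\D^2)$ and $P_r\phi(x)\defeq\E[\phi(x+\Sigma W_r)]$. For bounded Borel $\phi\colon\R^n\to\R^k$ we have $\D P_r\phi(x)\,\Sigma=r^{-1}\E[\phi(x+\Sigma W_r)W_r^\top]$. Bessel's inequality, applied to each row, gives
\begin{equation}\label{eq:heat}
 |\D P_r\phi\,\Sigma|\le r^{-1/2}\sup|\phi| .
\end{equation}

By a \emph{solution} of $\partial_tu+\cL u+F=0$ we mean a continuous function $u$ on $[0,T]\times\R^n$, with $\D u$ bounded and continuous on $Q_T$, that satisfies the Duhamel formula
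\[
 u(t)=P_{T-t}u(T)+\int_t^TP_{s-t}F(s)\dd s .
\]
All sources $F$ below are Borel and grow at most linearly. Solutions then lie in $W^{1,2}_{p,\mathrm{loc}}$ for all $p<\infty$, and It\^o's formula applies to them along diffusions with noise $\Sigma W$ and bounded drift~\cite[Chapter~2]{Krylov}. We also use Veretennikov's theorem~\cite{Ver}: if $\mu$ is bounded and Borel, then $\mathrm dX_s=\mu(s,X_s)\dd s+\Sigma\dd W_s$ has a pathwise unique strong solution from every starting point.

\subsection{The stochastic differential game}\label{sec:game}

Player $i$ has a nonempty compact action set $A^i\subset\R^d$, and $A\defeq A^1\times\dots\times A^N$. The set $\A$ of joint policies consists of all Borel maps $Q_T\to A$. For $a\in A$, we write $a^{-i}$ for the actions of the opponents of $i$, and $[c,a^{-i}]$ for $a$ with $a^i$ replaced by $c$. Under $\alpha\in\A$, the state started from $X_t=x$ solves
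\begin{equation}\label{eq:state}
 \mathrm dX_s=\bar b\big(s,X_s,\alpha(s,X_s)\big)\dd s+\Sigma\dd W_s,
 \qquad \bar b(t,x,a)\defeq b(t,x)+\sum_{i\in\I}B^i(t,x)a^i ,
\end{equation}
and player $i$ minimizes
\[
 J^i(t,x,\alpha)\defeq\E\bigg[\int_t^Tf^i\big(s,X_s,\alpha(s,X_s)\big)\dd s+g^i(X_T)\bigg].
\]
The following assumptions, with constants $L\ge1$ and $\rho\in[0,1)$, are in force throughout.

\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} Each $A^i$ lies in the ball of radius $L$ about the origin. The maps $b$ and $B\defeq(B^1,\dots,B^N)\in\R^{n\times dN}$ are Borel, with $|b|\le L\sqrt N$ and $\|B\|_{\op}\le L$.
\item\label{A2} The cost $f^i$ is Borel, continuous in $a$, bounded at $x=0$, and Lipschitz in $x$ uniformly in $(t,a)$. The cost $g^i$ is Lipschitz. The constants in this assumption do not enter our estimates.
\item\label{A3} For all $(t,x)\in Q_T$ and $a,\tilde a\in A$,
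\[
 \sum_{i\in\I}\sup_{c\in A^i}\big|f^i(t,x,[c,a^{-i}])-f^i(t,x,[c,\tilde a^{-i}])\big|^2\le L^2|a-\tilde a|^2 .
\]
\item\label{A4} For $p\in\R^d$, the minimum
\[
 \fh^i(t,x,p,a^{-i})\defeq\min_{c\in A^i}\big\{\langle c,p\rangle+f^i(t,x,[c,a^{-i}])\big\}
\]
is attained at a unique point $\kappa^i(t,x,p,a^{-i})$, which is $L$-Lipschitz in $p$. For fixed $t,x,p^1,\dots,p^N$, the map $a\mapsto(\kappa^i(t,x,p^i,a^{-i}))_{i\in\I}$ is $\rho$-Lipschitz.
\end{enumerate}

The condition $\rho<1$ is the contraction hypothesis of~\cite{AAL}. The scaling in~\ref{A1} is that of $N$ private states with bounded drifts, and it gives $|\bar b|\le2L^2\sqrt N$. For instance, let $n=dN$, $b=0$, $B=I$ and $f^i=\frac12|a^i|^2+F^i(t,x)$, and let $A^i$ be the unit ball. Then $L=1$ and $\rho=0$ for all $F^i$ and $g^i$ that satisfy~\ref{A2}.

\subsection{Best responses through dynamic programming}

For $p\in\R^n$, the Hamiltonian of player $i$ is
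\begin{equation}\label{eq:H}
 H^i(t,x,p,a^{-i})\defeq\Big\langle p,\,b+\sum_{j\ne i}B^ja^j\Big\rangle+\fh^i\big(t,x,(B^i)^\top p,a^{-i}\big).
\end{equation}
Given $\beta\in\A$, consider the $N$ decoupled HJB equations
\begin{equation}\label{eq:HJB}
 \partial_tV^{i,\beta}+\cL V^{i,\beta}+H^i\big(t,x,\nabla V^{i,\beta},\beta^{-i}(t,x)\big)=0,\qquad V^{i,\beta}(T)=g^i,
\end{equation}
and define $V^\beta\defeq(V^{i,\beta})_{i\in\I}$ and $\cR(\beta)\defeq(\cR^i(\beta))_{i\in\I}$, where
\[
 \cR^i(\beta)(t,x)\defeq\kappa^i\big(t,x,B^i(t,x)^\top\nabla V^{i,\beta}(t,x),\beta^{-i}(t,x)\big).
\]

\begin{proposition}\label{prop:wp}
For every $\beta\in\A$, equation~\eqref{eq:HJB} has a unique solution. It is the value function of player $i$ against $\beta^{-i}$, and $\cR^i(\beta)$ is an optimal policy. The map $\cR\colon\A\to\A$ has a unique fixed point $\alpha^*$.
\end{proposition}

\begin{proof}
The Hamiltonian is $2L^2\sqrt N$-Lipschitz in $p$. By~\ref{A2} and~\ref{A3}, $H^i(t,x,0,\beta^{-i}(t,x))$ is the sum of a fixed function that is Lipschitz in $x$ and a function that is bounded uniformly in $\beta$. Differentiating the Duhamel formula gives a fixed-point equation for $\nabla V^{i,\beta}$ among bounded continuous functions. By~\eqref{eq:heat} and $\int_0^\infty r^{-1/2}e^{-\lambda r}\dd r=\sqrt{\pi/\lambda}$, it is a contraction in $\|\cdot\|_\lambda$ for large $\lambda$. This gives existence, uniqueness and a bound on $\D V^\beta$ that is uniform in $\beta$. Optimality follows from It\^o's formula.

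Subtracting the equations for $\beta$ and $\tilde\beta$, and using this bound and~\ref{A3}, we get $\|\D V^\beta-\D V^{\tilde\beta}\|_\lambda\le M\lambda^{-1/2}\|\beta-\tilde\beta\|_\lambda$ for large $\lambda$, where $M$ depends on the game. By~\ref{A4}, the map $\cR$ is $(\rho+L^2M\lambda^{-1/2})$-Lipschitz on the complete metric space $\A$. For large $\lambda$ it is a contraction.
\end{proof}

The policy $\alpha^*$ is a Nash equilibrium from every starting point, and $V^*\defeq V^{\alpha^*}$ solves the Nash PDE system. We call $(V^*,\alpha^*)$ \emph{the equilibrium}. If $X^*$ is the corresponding state, then $X^*$, $V^*(\cdot,X^*)$ and $(\D V^*(\cdot,X^*)\Sigma)^\top$ solve the Nash FBSDE system of~\cite{AAL}.

\begin{definition}\label{def:lip}
Let $\Lambda\ge1$. The equilibrium is \emph{$\Lambda$-Lipschitz} if, for every $t<T$, the maps
\[
 x\mapsto V^*(t,x)\in\R^N\qquad\text{and}\qquad x\mapsto b^*(t,x)\defeq\bar b\big(t,x,\alpha^*(t,x)\big)\in\R^n
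\]
are $\Lambda$-Lipschitz for the Euclidean norms.
\end{definition}

\subsection{Examples of games}

In both examples the players have private states $x^i\in\R^d$, with $b=0$, $B=I$ and $f^i=\frac12|a^i|^2+F^i$. We write $\D_j$ for the derivative in $x^j$.

\begin{example}[Monotone games]\label{ex:monotone}
Let each player be driven by an idiosyncratic noise of fixed positive intensity, and possibly by a common noise. Let $F^i(x)$ and $g^i(x)$ be Lipschitz and satisfy the mean-field-like hypothesis (MF) of~\cite{CR}. This asks that their derivatives scale with $N$ as those of a smooth function of $x^i$ and the empirical measure, and it does not ask for symmetry. Assume that the costs are monotone, in either the displacement or the Lasry--Lions sense of~\cite{CR}. By~\cite[Theorem~3.6]{CR}, for every $T$ and all large $N$, the Nash system with unconstrained actions has a solution with
\[
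 |\D_iV^i|+|\D_i\D_iV^i|\le M,\qquad
 \sum_{j\ne i}\big(|\D_jV^i|^2+|\D_j\D_iV^i|^2\big)\le\frac MN,
\]
where $M$ does not depend on $N$. See~\cite{CJR} for related estimates. If $A^i$ is the ball of radius $M$, this solution is $V^*$, and $\alpha^{i,*}=-\D_iV^i$. The block-diagonal parts of $\D V^*$ and $\D\alpha^*$ have operator norm at most $M$, and the remaining parts have Frobenius norm at most $\sqrt M$. Hence $\rho=0$ and, after a fixed rescaling of the state, $L$ and $\Lambda$ are independent of $N$.
\end{example}

\begin{example}[Sparse networks]\label{ex:sparse}
Definition~\ref{def:lip} does not force the interaction to be weak or monotone. Place the players on a graph of degree at most $\Delta$, let $\Sigma=I$, and let $A^i$ be the unit ball. Take any functions $v^i(t,x)$ that depend only on $t$ and on the states of $i$ and its neighbors, with derivatives up to order three bounded by $M$. Let $\alpha^{i,*}$ be the projection of $-\D_iv^i$ onto $A^i$, put $g^i=v^i(T)$, and define $F^i$ so that $v^i$ solves~\eqref{eq:HJB} with $\beta=\alpha^*$. This is a game with interactions of range two and $V^*=v$. Each block row and block column of $\D V^*$ and $\D\alpha^*$ has at most $\Delta+1$ nonzero blocks, so $\Lambda$ depends only on $\Delta$, $M$ and $d$.
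\end{example}

\section{Fictitious play and its dependence on the number of players}\label{sec:FP}

Fictitious play starts from any $\alpha^0\in\A$ and sets $\alpha^m\defeq\cR(\alpha^{m-1})$. This is the scheme of~\cite{AAL}, where $\alpha^0=0$. We measure the error by
\[
 E_m\defeq\|\alpha^m-\alpha^*\|_0=\sup_{(t,x)\in Q_T}\Big(\sum_{i\in\I}\big|\alpha^{i,m}(t,x)-\alpha^{i,*}(t,x)\big|^2\Big)^{1/2}\le2L\sqrt N .
\]
In this section, $C$ denotes a constant that depends only on $L$ and may change from line to line.

\subsection{An equation for the error}

The analysis concerns $\R^N$-valued solutions $w$ of systems of the form
\begin{equation}\label{eq:E}
 \partial_tw+\cL w+\D w\,\mu+q=0,\qquad w(T)=0,\qquad
 |\mu|\le2L^2\sqrt N,\qquad |q|\le2L^2|\D w|+h,
\end{equation}
where $\mu$, $q$ and $h\ge0$ are bounded Borel functions. All components of $w$ share the same drift $\mu$.

\begin{lemma}\label{lem:error}
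Let the equilibrium be $\Lambda$-Lipschitz and let $\beta\in\A$. Then $w=V^\beta-V^*$ satisfies~\eqref{eq:E} with
\[
 \mu=b^*+B(\beta-\alpha^*),\qquad h=3L\Lambda|\beta-\alpha^*| .
\]
\end{lemma}

\begin{proof}
We suppress $(t,x)$ and note that $\mu=\bar b(\beta)$. The function $\fh^i$ is $L$-Lipschitz in $p$, and $|\beta^i|\le L$. Hence~\eqref{eq:H} gives, for $p,\tilde p\in\R^n$,
\begin{equation}\label{eq:Hdiff}
 \big|H^i(p,\beta^{-i})-H^i(\tilde p,\beta^{-i})-\langle p-\tilde p,\bar b(\beta)\rangle\big|\le2L^2|p-\tilde p| .
\end{equation}
We use this with $p=\nabla V^{i,\beta}$ and $\tilde p=\nabla V^{i,*}$. It remains to bound the vector with components $H^i(\tilde p,\beta^{-i})-H^i(\tilde p,\alpha^{-i,*})$. Its $i$th component equals
\[
 \big(\D V^*B(\beta-\alpha^*)\big)^i-\big\langle\tilde p,B^i(\beta^i-\alpha^{i,*})\big\rangle
 +\Big[\fh^i\big((B^i)^\top\tilde p,\beta^{-i}\big)-\fh^i\big((B^i)^\top\tilde p,\alpha^{-i,*}\big)\Big].
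\]
Since $\|\D V^*\|_{\op}\le\Lambda$, each of the first two terms defines a vector of norm at most $L\Lambda|\beta-\alpha^*|$. By~\ref{A3}, the third defines a vector of norm at most $L|\beta-\alpha^*|$.
\end{proof}

\subsection{Convergence analysis}

The argument has three parts. An energy estimate first controls $\D w$ on average along the diffusion with drift $\mu$, with constants free of $N$. We then turn this into a pointwise bound on traces of $\D w$, by comparing averages over adjacent dyadic time scales. Finally, the boundedness of the actions converts the trace bound into an estimate for one round.

\subsubsection{Notation}

Let $w$ satisfy~\eqref{eq:E}. It is bounded by the Duhamel formula. We extend $w,\mu,q,h$ by zero to times $s\ge T$ and put $Z\defeq\D w\,\Sigma$. Fix $(t,x)\in Q_T$ and let $X$ solve
\[
 \mathrm dX_s=\mu(s,X_s)\dd s+\Sigma\dd W_s,\qquad X_t=x .
\]
A time subscript denotes evaluation along $X$, as in $Z_s=Z(s,X_s)$. It\^o's formula gives
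\begin{equation}\label{eq:ito}
 \mathrm dw_s=-q_s\dd s+Z_s\dd W_s,\qquad s\ge t .
\end{equation}
For $r>0$, define
\[
 z(r)\defeq\bigg(\E\int_{t+r}^{t+4r}|Z_s|^2\dd s\bigg)^{1/2},\qquad
 y(r)\defeq\bigg(\E\int_{t+r}^{t+4r}|q_s|^2\dd s\bigg)^{1/2}.
\]

\subsubsection{Energy estimate}

The pointwise bound on $Z$ in the next lemma loses a factor $\sqrt N$. In the estimate for one round, it only serves to discard very short time scales.

\begin{lemma}\label{lem:energy}
For $\lambda\ge16L^4$, it holds that
\begin{equation}\label{eq:energy}
 |w(t,x)|^2+\frac12\,\E\int_t^T|Z_s|^2\dd s
 \le\frac2\lambda\,\E\int_t^Te^{\lambda(s-t)}h_s^2\dd s
 \le\frac{2}{\lambda^2}\,e^{2\lambda(T-t)}\|h\|_\lambda^2
\end{equation}
and
\begin{equation}\label{eq:crude}
 \|Z\|_\lambda\le C\sqrt{N/\lambda}\;\|h\|_\lambda .
\end{equation}
\end{lemma}

\begin{proof}
By~\eqref{eq:ito},
\[
 |w(t,x)|^2+\E\int_t^Te^{\lambda(s-t)}\big(\lambda|w_s|^2+|Z_s|^2\big)\dd s=2\,\E\int_t^Te^{\lambda(s-t)}\langle w_s,q_s\rangle\dd s .
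\]
Young's inequality gives $2|w||q|\le\frac12|Z|^2+(8L^4+\frac\lambda2)|w|^2+\frac2\lambda h^2$, which proves the first inequality in~\eqref{eq:energy}. The second follows from $h_s\le e^{\lambda(T-s)}\|h\|_\lambda$. In particular, $\|w\|_\lambda\le2\|h\|_\lambda/\lambda$.

Next, $|\D w\,\mu+q|\le4L^2\sqrt N|Z|+h$. The Duhamel formula on an interval of length $\tau$, together with~\eqref{eq:heat}, yields
\[
 \|Z\|_\lambda\le\tau^{-1/2}\|w\|_\lambda+2\sqrt\tau\,\big(4L^2\sqrt N\,\|Z\|_\lambda+\|h\|_\lambda\big).
\]
We choose $\tau^{-1/2}=16L^2\sqrt{N\lambda}$ and absorb the finite quantity $\|Z\|_\lambda$ to obtain~\eqref{eq:crude}.
\end{proof}

\subsubsection{Trace estimate}

We now assume that, for some $\Lambda,\Theta\ge0$, the drift splits on $[t,\infty)\times\R^n$ into Borel parts
\begin{equation}\label{eq:split}
 \mu=\mu_0+\theta,\qquad \mu_0(s,\cdot)\text{ is $\Lambda$-Lipschitz},\qquad|\theta|\le\Theta .
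\end{equation}
Fix a matrix $\Pi\in\R^{n\times N}$ with $\|\Pi\|_{\op}\le1$ and set
\[
 \Upsilon(r)\defeq\frac1r\,\E\int_{t+r}^{t+2r}\Tr\big(\D w(s,X_s)\Pi\big)\dd s .
\]
The next lemma is the core of the paper. The point is that the size $\Theta$ of the rough part of the drift is not multiplied by $|\Pi|$, which can be as large as $\sqrt N$.

\begin{lemma}\label{lem:scales}
Under~\eqref{eq:split}, for every $r>0$ it holds that
\[
 |\Upsilon(r)-\Upsilon(2r)|\le8\big(\Theta+\Lambda\sqrt r\,|\Pi|\big)\big(z(r)+\sqrt{3r}\,y(r)\big)+3|\Pi|\,y(r).
\]
\end{lemma}

\begin{proof}
We shift time so that $t=0$.

\emph{Step 1: Splitting the noise.} Let $\Gamma\defeq(\Sigma\Sigma^\top-\frac14\Pi\Pi^\top)^{1/2}$, so that $\Gamma^2\ge\frac34I$. Let $W'$ and $W''$ be independent Brownian motions of dimensions $n$ and $N$. The statement only involves the law of $X$, so we may take as driving Brownian motion
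\[
 W\defeq\Sigma^{-1}\big(\Gamma W'+\tfrac12\Pi W''\big).
\]
The solution $X$ is strong, and hence adapted to $W$. Define
\[
 \varphi\defeq\frac1r\one_{(r,2r]}-\frac1{2r}\one_{(2r,4r]},\qquad
 v\defeq\int_0^{4r}\varphi^2\dd s=\frac3{2r},\qquad
 \xi\defeq\int_0^{4r}\varphi\dd W'' .
\]
The vector $\xi$ is centered Gaussian with covariance $vI$. By~\eqref{eq:ito},
\[
 \int_r^{4r}\D w(s,X_s)\big(\Gamma\dd W'_s+\tfrac12\Pi\dd W''_s\big)=G+F,
\]
where $G\defeq w(4r,X_{4r})-w(r,X_r)$ and $F\defeq\int_r^{4r}q_s\dd s$. The It\^o isometry therefore gives
\begin{equation}\label{eq:haar}
 \Upsilon(r)-\Upsilon(2r)=2\,\E\langle G,\xi\rangle+2\,\E\langle F,\xi\rangle .
\end{equation}
By the Cauchy--Schwarz inequality, $\|F\|_{L^2}\le\sqrt{3r}\,y(r)$. Consequently, $\|G\|_{L^2}\le z(r)+\sqrt{3r}\,y(r)$.

\emph{Step 2: The source term.} The pair $(\xi,W)$ is jointly Gaussian, and
\[
 \E[\xi\mid W]=\tfrac12(\Sigma^{-1}\Pi)^\top\int_0^{4r}\varphi\dd W .
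\]
This vector has $L^2$-norm at most $\frac12\sqrt v\,|\Pi|$. Since $F$ is a function of $W$,
\begin{equation}\label{eq:Fterm}
 2\,|\E\langle F,\xi\rangle|\le\sqrt{3rv}\,|\Pi|\,y(r)\le3|\Pi|\,y(r).
\end{equation}

\emph{Step 3: A measure under which $G$ and $\xi$ are independent.} Let $\psi(s)\defeq v^{-1}\int_0^s\varphi$. Then $0\le\psi\le1/v$ and $\psi(r)=\psi(4r)=0$. The Gaussian process $\widetilde W\defeq W''-\psi\xi$ is uncorrelated with $\xi$, and so independent of it. On $[0,4r]$, set
\[
 \widetilde X_s\defeq X_s-\tfrac12\psi(s)\Pi\xi,\qquad
 u_s\defeq\Gamma^{-1}\big(\mu(s,X_s)-\mu_0(s,\widetilde X_s)\big),\qquad
 \widehat W_s\defeq W'_s+\int_0^su_\sigma\dd\sigma .
\]
With these definitions,
\begin{equation}\label{eq:tildeX}
 \widetilde X_s=x+\int_0^s\mu_0(\sigma,\widetilde X_\sigma)\dd\sigma+\Gamma\widehat W_s+\tfrac12\Pi\widetilde W_s ,
\end{equation}
and~\eqref{eq:split} gives
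\begin{equation}\label{eq:ubound}
 |u_s|\le\frac2{\sqrt3}\Big(\Theta+\frac{\Lambda|\Pi\xi|}{2v}\Big).
\end{equation}
Let $\mathcal G_s$ be generated by the whole path of $W''$ and by $W'$ up to time $s$. Then $W'$ is a $(\mathcal G_s)$-Brownian motion, and $u$ is adapted and bounded by a $\mathcal G_0$-measurable random variable. Hence
\[
 \frac{\mathrm d\widehat\P}{\mathrm d\P}\defeq\exp\bigg(-\int_0^{4r}\langle u_s,\mathrm dW'_s\rangle-\frac12\int_0^{4r}|u_s|^2\dd s\bigg)
\]
has conditional mean one given $\mathcal G_0$. Under $\widehat\P$, the law of $(\widetilde W,\xi)$ is unchanged, and by Girsanov's theorem $\widehat W$ is a Brownian motion independent of $\mathcal G_0$. Since $\mu_0$ is Lipschitz, Picard iteration in~\eqref{eq:tildeX} expresses $\widetilde X$ as a measurable function of $(\widehat W,\widetilde W)$. Thus $\widetilde X$ is independent of $\xi$ under $\widehat\P$. The processes $X$ and $\widetilde X$ agree at the times $r$ and $4r$, so $G$ is independent of $\xi$ under $\widehat\P$ as well.

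\emph{Step 4: Returning to $\P$.} For $\eta\in\R$, Step~3 gives $\widehat\E\exp\big(\eta\langle G,\xi\rangle-\frac12\eta^2v|G|^2\big)=1$. We write this as an expectation under $\P$ and apply Jensen's inequality to obtain
\[
 \eta\,\E\langle G,\xi\rangle\le\frac{\eta^2v}2\,\E|G|^2+\frac12\,\E\int_0^{4r}|u_s|^2\dd s .
\]
We optimize over $\eta$ and use~\eqref{eq:ubound}, $\E|\Pi\xi|^2=v|\Pi|^2$ and $4rv=6$. The result is
\[
 |\E\langle G,\xi\rangle|^2\le v\,\E|G|^2\;\E\int_0^{4r}|u_s|^2\dd s\le16\big(\Theta^2+\Lambda^2r|\Pi|^2\big)\,\E|G|^2 .
\]
Together with~\eqref{eq:haar}, \eqref{eq:Fterm} and the bound on $\|G\|_{L^2}$, this proves the lemma.
\end{proof}

\begin{proposition}\label{prop:trace}
Assume~\eqref{eq:E} and~\eqref{eq:split}. For $R>0$ and $k\ge0$, put $r_k\defeq2^{-k}R$, $z_k\defeq z(r_k)$ and $y_k\defeq y(r_k)$. For every $\Pi\in\R^{n\times N}$ with $\|\Pi\|_{\op}\le1$, it holds that
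\[
 \big|\Tr\big(\D w(t,x)\Pi\big)\big|
 \le8\big(\Theta+\Lambda\sqrt R\,|\Pi|\big)\sum_{k\ge0}\big(z_k+\sqrt{3r_k}\,y_k\big)
 +|\Pi|\Big(\frac{z_0}{\sqrt R}+3\sum_{k\ge0}y_k\Big).
\]
\end{proposition}

\begin{proof}
Since $\D w$ is bounded, and continuous at $(t,x)$, we have $\Upsilon(r_k)\to\Tr(\D w(t,x)\Pi)$. The Cauchy--Schwarz inequality gives $|\Upsilon(R)|\le|\Pi|z_0/\sqrt R$. It remains to sum Lemma~\ref{lem:scales} over $r=r_k$, $k\ge1$.
\end{proof}

To evaluate the sums, we note that each time belongs to at most two of the intervals $(t+r_k,t+4r_k]$. The Cauchy--Schwarz inequality for $k<k_0$ and a geometric series for $k\ge k_0$ give, for every integer $k_0\ge1$,
\begin{equation}\label{eq:sum}
 \sum_{k\ge0}z_k\le\bigg(2k_0\,\E\int_t^T|Z_s|^2\dd s\bigg)^{1/2}+6\cdot2^{-k_0/2}\sqrt R\sup_{[t,T)\times\R^n}|Z| .
\end{equation}
The same inequality holds with $(y_k,q)$ in place of $(z_k,Z)$. We will take $k_0$ of order $\log N$, and this is where the factor $\sqrt{\log N}$ in~\eqref{eq:intro} comes from.

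\subsubsection{Policy error}

We can now estimate the effect of one round on an arbitrary measurable policy.

\begin{proposition}\label{prop:round}
There is a constant $C_L$, depending only on $L$, with the following property. Let the equilibrium be $\Lambda$-Lipschitz and set
\begin{equation}\label{eq:K}
 K\defeq C_L\Lambda\big(\Lambda+\sqrt{\log N}\big).
\end{equation}
Then, for all $\lambda\ge K$ and all $\beta\in\A$,
\[
 \|\cR(\beta)-\alpha^*\|_\lambda\le\big(\rho+\sqrt{K/\lambda}\,\big)\|\beta-\alpha^*\|_\lambda .
\]
\end{proposition}

\begin{proof}
We take $C_L\ge16L^4$, so that Lemma~\ref{lem:energy} applies and
\[
 \varepsilon\defeq\frac{\Lambda(\Lambda+\sqrt{\log N})}{\lambda}\le1 .
\]
The constants $C$ below do not depend on the choice of $C_L$. Let $w$, $\mu$ and $h$ be as in Lemma~\ref{lem:error}. Fix $(t,x)\in Q_T$ and put $\delta\defeq e^{\lambda(T-t)}\|\beta-\alpha^*\|_\lambda$. At all times in $[t,T)$ we have $|\beta-\alpha^*|\le\delta$. Hence $h\le3L\Lambda\delta$ there, and~\eqref{eq:split} holds with $\Theta=L\delta$ and with $\mu_0=b^*$, extended by zero. Lemma~\ref{lem:energy} gives
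\[
 \bigg(\E\int_t^T|Z_s|^2\dd s\bigg)^{1/2}\le\frac{C\Lambda\delta}\lambda,\qquad
 \sup_{[t,T)\times\R^n}|Z|\le C\sqrt{N/\lambda}\;\Lambda\delta .
\]
Choose $R=1/\lambda$, and note that $\Lambda\sqrt R\le\sqrt\varepsilon$ and $\Lambda R\le\varepsilon$. From the first bound, and from~\eqref{eq:sum} with $k_0=\lceil\log_2N\rceil$, we get
\[
 \frac{z_0}{\sqrt R}\le C\sqrt\varepsilon\,\delta,\qquad
 \sum_kz_k\le\frac{C\Lambda\sqrt{\log N}}{\lambda}\,\delta\le C\varepsilon\delta .
\]
Moreover, $y_k\le2L^2z_k+C\sqrt{r_k}\,\Lambda\delta$, so that $\sum_ky_k\le C\sqrt\varepsilon\,\delta$ and $\sum_k\sqrt{r_k}\,y_k\le C\varepsilon\delta$. Proposition~\ref{prop:trace} now shows that
\begin{equation}\label{eq:tracefinal}
 \big|\Tr\big(\D w(t,x)\Pi\big)\big|\le C\varepsilon\delta^2+C\sqrt\varepsilon\,\delta\,|\Pi|\qquad\text{whenever }\|\Pi\|_{\op}\le1 .
\end{equation}

We next choose $\Pi$. With all functions evaluated at $(t,x)$, define
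\[
 p^i\defeq(B^i)^\top\nabla w^i,\qquad \pi^i\defeq\frac{p^i}{\max(1,|p^i|)},\qquad
 S^2\defeq\sum_{i\in\I}|\pi^i|^2=\sum_{i\in\I}\min(1,|p^i|^2).
\]
Let $\Pi$ have the columns $L^{-1}B^i\pi^i$. For $c\in\R^N$ we have $\Pi c=L^{-1}B\,(c_i\pi^i)_{i\in\I}$, so $\|\Pi\|_{\op}\le1$. Also $|\Pi|\le S$ and
\[
 \Tr(\D w\,\Pi)=\frac1L\sum_{i\in\I}\langle p^i,\pi^i\rangle\ge\frac{S^2}L .
\]
Thus~\eqref{eq:tracefinal} gives $S^2\le C\varepsilon\delta^2+C\sqrt\varepsilon\,\delta S$, and therefore $S\le C\sqrt\varepsilon\,\delta$.

Finally, changing the third argument of $\kappa^i$ by $p^i$ changes its value by at most $\min(2L,L|p^i|)\le2L|\pi^i|$. By~\ref{A4},
\[
 |\cR(\beta)(t,x)-\alpha^*(t,x)|\le2LS+\rho\,|\beta(t,x)-\alpha^*(t,x)|\le\big(C'\sqrt\varepsilon+\rho\big)\delta,
\]
where $C'$ depends only on $L$. The proposition follows with $C_L\defeq\max\{16L^4,(C')^2\}$.
\end{proof}

\subsubsection{Main theorem}

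Iterating Proposition~\ref{prop:round} gives our main result. Its second part allows the control problems to be solved inexactly.

\begin{theorem}\label{thm:main}
Assume~\ref{A1}--\ref{A4} and $\Sigma\Sigma^\top\ge I$, let the equilibrium be $\Lambda$-Lipschitz, and let $K$ be given by~\eqref{eq:K}. Let $\alpha^0\in\A$ be arbitrary.
\begin{enumerate}[label=(\roman*)]
\item If $\rho=0$, then the fictitious-play iterates satisfy, for all $m\ge1$,
\[
 E_m^2\le4L^2N\Big(\frac{2eKT}{m}\Big)^m .
\]
\item Let $\rho\in[0,1)$ and $\eta\ge0$, and let $\alpha^m\in\A$ be any sequence with $\|\alpha^m-\cR(\alpha^{m-1})\|_0\le\eta$ for all $m\ge1$. Then
\[
 \|\alpha^m-\alpha^*\|_0\le\exp\Big(\frac{4KT}{(1-\rho)^2}\Big)\bigg(2L\sqrt N\Big(\frac{1+\rho}2\Big)^m+\frac{2\eta}{1-\rho}\bigg).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), the bound is trivial if $m<2KT$, because $E_m\le2L\sqrt N$. Otherwise $\lambda\defeq m/(2T)\ge K$, and Proposition~\ref{prop:round} gives
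\[
 E_m^2\le e^{2\lambda T}\|\alpha^m-\alpha^*\|_\lambda^2\le e^{m}(K/\lambda)^m\,4L^2N .
\]
For (ii), take $\lambda\defeq4K/(1-\rho)^2$. Then $\|\alpha^m-\alpha^*\|_\lambda\le\frac{1+\rho}2\|\alpha^{m-1}-\alpha^*\|_\lambda+\eta$. We iterate this inequality and multiply by $e^{\lambda T}$.
\end{proof}

\begin{corollary}\label{cor:rounds}
Fix $L$, $\rho$, $\Lambda$, $T$ and $\varepsilon>0$, and consider all games and initial policies covered by Theorem~\ref{thm:main}. As $N\to\infty$, the following bounds hold uniformly. We have $E_m^2/N\le\varepsilon$ after $O(\sqrt{\log N})$ rounds, and $E_m\le\varepsilon$ after $O(\log N)$ rounds. If $\rho=0$, then $E_m\le\varepsilon$ after
\[
 (2+o(1))\frac{\log N}{\log\log N}
\]
rounds. In particular, these bounds hold for the games of Examples~\ref{ex:monotone} and~\ref{ex:sparse}.
\end{corollary}

\begin{proof}
We have $K=O(\sqrt{\log N})$, so the first two claims follow from (ii) with $\eta=0$. If $m\ge c\log N/\log\log N$ with $c>2$, then $\log(m/(2eKT))\ge(\frac12-o(1))\log\log N$. Hence (i) gives $E_m^2\le N^{1-c/2+o(1)}$, which tends to zero.
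\end{proof}

\begin{remark}
The policy error controls the components of the fictitious-play FBSDEs. Let $V^m\defeq V^{\alpha^{m-1}}$. Let $X^{i,m}$ solve~\eqref{eq:state} under $[\alpha^{i,m},\alpha^{-i,m-1}]$, with the same noise and starting point as $X^*$. Lemmas~\ref{lem:error} and~\ref{lem:energy} with $\lambda=16L^4$ give
\[
 \|V^m-V^*\|_0+N^{-1/2}\|(\D V^m-\D V^*)\Sigma\|_0\le Ce^{16L^4T}\Lambda E_{m-1}.
\]
Since $b^*$ is $\Lambda$-Lipschitz, Gronwall's lemma gives $\sup_s|X^{i,m}_s-X^*_s|\le LTe^{\Lambda T}(E_m+E_{m-1})$ almost surely. Making these errors small thus takes the same order of rounds as making $E_m$ small.
\end{remark}

\begin{remark}
For fixed $L$, $\rho$, $\Lambda$ and $T$, part (ii) shows that errors in the best responses are amplified by at most $e^{O(\sqrt{\log N})}=N^{o(1)}$. We do not know whether the term $\sqrt{\log N}$ in~\eqref{eq:K} is necessary. The proof uses that the actions are bounded, that $\Sigma$ is constant and that the domain is $\R^n$. It does not cover the stopped games, the state-dependent noise or the linear--quadratic experiment of~\cite{AAL}.
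\end{remark}

\section{Two examples of slow convergence}\label{sec:lower}

We now show that the order $\log N/\log\log N$ is optimal, and that almost linearly many rounds can be needed when there is no uniform bound on $\Lambda$. In both games, $d=1$, $A^i=[-1,1]$, $b=0$ and $\Sigma=I$, and player $i$ pays $\frac12(a^i)^2$ for its own action. Hence $\kappa^i$ is the projection of $-p$ onto $[-1,1]$, and $\rho=0$. We write $\fh(p)\defeq\min_{|c|\le1}(cp+\frac12c^2)$. This function is even, equals $-p^2/2$ on $[-1,1]$, and satisfies $|\fh(p)|\le\min(|p|,p^2/2)$.

\subsection{Sharpness of the main theorem}

In the first game, many small errors are collected by one player.

\begin{theorem}\label{thm:sharp}
For every sufficiently large $N$, there is a game with $L=2$, $\rho=0$, $T=1/4$ and a $1$-Lipschitz equilibrium, and there is an initial policy, such that
\[
 E_m\ge\sup_{Q_T}\big|\alpha^{N,m}-\alpha^{N,*}\big|=1\qquad\text{for all }1\le m\le\frac{\log N}{5\log\log N}.
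\]
\end{theorem}

\begin{proof}
Let $\nu\defeq\lfloor(N-1)/2\rfloor$. The state is $(x^0,\dots,x^\nu)$, with basis vectors $e_0,\dots,e_\nu$, and all terminal costs vanish. For $1\le k\le\nu$, the players $2k-1$ and $2k$ form a pair. Each of them has $B^i=e_k$ and $f^i=\frac12(a^i)^2+a^{i'}$, where $i'$ is the partner of $i$. The last player has
\[
 B^N=\one_{\{t<1/8\}}e_0,\qquad f^N=\tfrac12(a^N)^2+\nu^{-1/2}\sum_{k=1}^\nu a^{2k}.
\]
If $N$ is even, the remaining player has $B^i=0$ and $f^i=\frac12(a^i)^2$. The assumptions hold with $L=2$. The equilibrium is $V^*=0$, $\alpha^*=0$, which is $1$-Lipschitz.

Let $m_0\defeq\lfloor\log N/(5\log\log N)\rfloor$, $c_m\defeq e^{-1/8}8^{-m}/m!$ and $\eta\defeq c_{m_0}/8\le1/8$. Put $y^k\defeq x^k+x^0$. Initially, both players in pair $k$ use $\beta_0(t,y^k)$, where $\beta_0(t,y)\defeq\eta e^{-(T-t)}\cos y$, and the other players use $0$.

We study the iteration on the interval $[1/8,T]$, where player $N$ has no effect on the others. Let $\|\cdot\|$ be the supremum norm on $[1/8,T)\times\R$, and define
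\[
 \cK\phi(t)\defeq-\int_t^T\partial_y\,e^{(s-t)\partial_y^2}\phi(s)\dd s .
\]
By~\eqref{eq:heat}, $\|\cK\phi\|\le\|\phi\|\int_0^{1/8}(2r)^{-1/2}\dd r=\frac12\|\phi\|$. Direct integration gives
\begin{equation}\label{eq:Km}
 \cK^m\beta_0(t,y)=\eta\,\frac{(T-t)^m}{m!}\,e^{-(T-t)}(-\partial_y)^m\cos y .
\end{equation}

Suppose that each pair $k$ uses $\beta(t,y^k)$, with $\|\beta\|\le\eta$. By uniqueness for~\eqref{eq:HJB}, the value function of a player in pair $k$ is $u(t,y^k)$, and that of player $N$ is $\nu^{-1/2}\sum_k\tilde u(t,y^k)$. Here $u(T)=\tilde u(T)=0$ and
\[
 \partial_tu+\partial_y^2u+\beta\,\partial_yu+\fh(\partial_yu)+\beta=0,\qquad
 \partial_t\tilde u+\partial_y^2\tilde u+2\beta\,\partial_y\tilde u+\beta=0 .
\]
The functions $p\defeq-\partial_yu$ and $\tilde p\defeq-\partial_y\tilde u$ satisfy
\[
 p=\cK\big[\beta-\beta p+\fh(p)\big],\qquad \tilde p=\cK\big[\beta-2\beta\tilde p\big].
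\]
Using $|\fh(p)|\le|p|$, we first get $\|p\|\le2\eta$ and $\|\tilde p\|\le\eta$. Using $|\fh(p)|\le p^2/2$, we then get
\[
 \|p-\cK\beta\|\le2\eta^2,\qquad\|\tilde p-\cK\beta\|\le2\eta^2 .
\]
In particular $\|p\|\le\eta/2+2\eta^2\le\eta$, so the pairs use $p(t,y^k)$ in the next round and the argument can be repeated. By induction, the functions $p_m$ and $\tilde p_m$ of round $m$ both lie within $4\eta^2$ of $\cK^m\beta_0$.

Let $1\le m\le m_0$. By~\eqref{eq:Km}, there is a point $y$ with
\[
 |\tilde p_m(1/8,y)|\ge\eta c_m-4\eta^2\ge c_{m_0}^2/16 .
\]
Consider time $1/8$ and a state with $y^k=y$ for all $k$. There, the derivative in $x^0$ of the value function of player $N$ has modulus at least $\sqrt\nu\,c_{m_0}^2/16$. Stirling's formula gives $c_{m_0}=N^{-1/5+o(1)}$, so this modulus exceeds $1$ for large $N$. By continuity, it also exceeds $1$ at slightly earlier times, where $B^N=e_0$. At those points $|\alpha^{N,m}|=1$.
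\end{proof}

\subsection{A smooth game of mean-field type}

In the second game, each player has an incentive to follow the population. Games of this kind are used to study equilibrium selection in~\cite{DF,Lacker}. Let $n=N$, $B=I$ and $T=1/12$. Write $\bar x\defeq\frac1N\sum_jx^j$ and $\chi(t)\defeq e^{-(T-t)/2}$. Fix a smooth odd function $\gamma\colon\R\to[-1,1]$ with $\gamma=1$ on $[T/8,\infty)$, and set
\begin{equation}\label{eq:slowgame}
 f^i(t,x,a)=\tfrac12(a^i)^2+\tfrac12\chi(t)^2\cos^2x^i,\qquad g^i(x)=-\gamma(\bar x)\sin x^i .
\end{equation}
The assumptions hold with $L=1$. The costs are smooth, bounded and symmetric in the players. The vectors $(f^i)_{i\in\I}$ and $(g^i)_{i\in\I}$ are Lipschitz in $x$, uniformly in $N$.

\begin{theorem}\label{thm:slow}
Consider the game~\eqref{eq:slowgame}, and start fictitious play from $\alpha^{i,0}\equiv1$, $i\in\I$. If $N$ is sufficiently large, then
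\[
 E_m\ge\tfrac78\sqrt N\qquad\text{for all }m\le\frac{N}{768\log\log N}.
\]
Moreover, let $X_0=0$. For these $m$, the state driven by $\alpha^m$ satisfies $\P(\bar X_T>T/4)\ge1-e^{-N/192}$, whereas the law of $\bar X_T$ under $\alpha^*$ is symmetric about zero.
\end{theorem}

\begin{proof}
In this proof, $C$ depends only on $\gamma$. The costs are invariant under $(x,a)\mapsto(-x,-a)$, so $-\alpha^*(t,-x)$ is also a fixed point of $\cR$. By Proposition~\ref{prop:wp}, $\alpha^*$ is odd in $x$. Hence $\alpha^*(0,0)=0$, and the equilibrium law of $\bar X_T$ is symmetric.

\emph{Step 1: A region that is hard to leave.} Define
\[
 \Phi(t,x)\defeq\frac1N\sum_{j\in\I}\Big(x^j+(T-t)\big(\cos x^j-\tfrac12\big)\Big),
\]
so that $\Phi(T,x)=\bar x$ and $\Phi(0,0)=T/2$. For $\vartheta\ge T/8$, let $\A_\vartheta$ be the set of all $\beta\in\A$ with
\[
 \frac1N\sum_{j\in\I}\big(\beta^j(t,x)-\cos x^j\big)\ge-\frac18\qquad\text{whenever }\Phi(t,x)\ge\vartheta .
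\]
These sets increase with $\vartheta$, and $\alpha^0\in\A_{T/8}$. For $\beta\in\A_\vartheta$, we have on $\{\Phi\ge\vartheta\}$
\[
 \partial_t\Phi+\cL\Phi+\langle\beta,\nabla\Phi\rangle\ge\frac12-\frac18-\frac{3T}2=\frac14,\qquad|\nabla\Phi|^2\le\frac2N .
\]
Let $X$ have drift $\beta$ and start from $(t,x)$. Then $\exp(-N\Phi(s,X_s)/4)$ is a supermartingale until $\Phi(s,X_s)$ reaches $\vartheta$. Optional stopping gives
\begin{equation}\label{eq:exit}
 \P\Big(\min_{s\in[t,T]}\Phi(s,X_s)\le\vartheta\Big)\le e^{-N(\Phi(t,x)-\vartheta)/4}.
\end{equation}

\emph{Step 2: The value function in this region.} Put $U^i(t,x)\defeq-\chi(t)\gamma(\Phi(t,x))\sin x^i$, so that $U^i(T)=g^i$. Since $|\partial_tU^i|+\sum_j(|\D_jU^i|+|\D_j\D_jU^i|)\le C$, the residual
\[
 \partial_tU^i+\cL U^i+H^i\big(t,x,\nabla U^i,\beta^{-i}\big)
\]
is bounded by $C$. On $\{\Phi\ge T/8\}$, the function $U^i$ and its derivatives agree with those of $-\chi(t)\sin x^i$. There $\partial_tU^i+\cL U^i=0$ and $H^i=\fh(\chi\cos x^i)+\frac12\chi^2\cos^2x^i=0$, so the residual vanishes. By~\eqref{eq:Hdiff}, the difference $w\defeq V^\beta-U$ satisfies~\eqref{eq:E} with
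\[
 \mu=\beta,\qquad h=C\sqrt N\,\one_{\{\Phi<T/8\}} .
\]

\emph{Step 3: The region shrinks slowly.} Let $\varepsilon_N\defeq8\log\log N/N$, let $\beta\in\A_\vartheta$, and suppose that $\Phi(t,x)\ge\vartheta+\varepsilon_N$. The probability in~\eqref{eq:exit} is at most $(\log N)^{-2}$. Lemma~\ref{lem:energy} with $\lambda=16$ therefore gives
\[
 \E\int_t^T\big(|Z_s|^2+|q_s|^2\big)\dd s\le\frac{CN}{(\log N)^2},\qquad \|Z\|_0+\|q\|_0\le CN .
\]
Take $R=1$ and $k_0=\lceil2\log_2N\rceil$ in~\eqref{eq:sum}. This yields $\sum_k(z_k+y_k)\le C\sqrt{N/\log N}$. We apply Proposition~\ref{prop:trace} with $\mu_0=0$, $\Lambda=0$, $\Theta=\sqrt N$, and with $\Pi$ the diagonal matrix of the signs of $\D_iw^i(t,x)$. Since $|\Pi|\le\sqrt N$, we obtain
\[
 \frac1N\sum_{i\in\I}|\D_iw^i(t,x)|\le\frac{C}{\sqrt{\log N}}\le\frac1{16}
\]
for large $N$. Now $\cR^i(\beta)(t,x)$ is the projection of $\chi(t)\cos x^i-\D_iw^i(t,x)$ onto $[-1,1]$, and $0\le1-\chi\le1/24$. Hence
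\[
 \frac1N\sum_{i\in\I}\big|\cR^i(\beta)(t,x)-\cos x^i\big|\le\frac1{16}+\frac1{24}<\frac18 .
\]
We have shown that $\cR$ maps $\A_\vartheta$ into $\A_{\vartheta+\varepsilon_N}$.

\emph{Step 4: Conclusion.} For $m\le N/(768\log\log N)$ we have $m\varepsilon_N\le T/8$, and so $\alpha^m\in\A_{T/4}$. Since $\Phi(0,0)=T/2$, it follows that $\frac1N\sum_i\alpha^{i,m}(0,0)\ge\frac78$. As $\alpha^*(0,0)=0$, the Cauchy--Schwarz inequality gives $E_m\ge\frac78\sqrt N$. The bound on $\bar X_T=\Phi(T,X_T)$ is~\eqref{eq:exit} with $\vartheta=T/4$.
\end{proof}

Translating the actions by $-1$ turns the initial policy in Theorem~\ref{thm:slow} into the zero policy used in~\cite{AAL}. The theorem concerns the distance to the exact equilibrium. It does not exclude that the iterates are approximate equilibria from a given starting point. Together with Corollary~\ref{cor:rounds}, it shows that a pairwise coupling of order $1/N$ is not sufficient for convergence in few rounds, and Example~\ref{ex:sparse} shows that it is not necessary.

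\end{document}
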